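\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\oF}{\overline{F}}
\newcommand{\oP}{\overline{\Phi}}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\title{On discrimination between a distribution tail\\ and all inequivalent tails.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction. Main results.}

A hypothesis about a distribution tail is tested on the largest observations, and the closer the competing tails are, the more of these observations are needed. We find how many are needed when no regularity at all is assumed of the alternative.

Let $X_1,X_2,\ldots$ be i.i.d. with distribution function $F$, let $\oF=1-F$, and let $X_{(1)}\le\ldots\le X_{(n)}$ be the first $n$ observations in increasing order. Fix a continuous distribution function $F_0$ with infinite right endpoint. For testing $H_0:F=F_0$, Rodionov \cite{R17} proposed the Hill-like statistic
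\[
R_{k,n}=\ln\oF_0(X_{(n-k)})-\frac1k\sum_{i=n-k+1}^n\ln\oF_0(X_{(i)}).
\]
He proved that $\sqrt k(R_{k,n}-1)$ is asymptotically standard normal under $H_0$, and that the resulting test is consistent against two classes of alternatives defined by monotonicity conditions. The closer alternatives form the class $\Theta'(F_0)$. It consists of the continuous $F$ with infinite right endpoint such that, for some $\varepsilon>0$, $\delta\in(0,1)$ and all $x>x_0$, we have $\oF\le\oF_0^{\,\delta}$ and one of the functions
\begin{equation}\label{C}
\frac{\oF}{\oF_0\,(-\ln\oF_0)^\varepsilon},\qquad \frac{\oF_0}{\oF\,(-\ln\oF)^\varepsilon}
\end{equation}
is nondecreasing. For this class he requires $k=k_n\ge(\ln n)^{2+\eta}$ with some $\eta>0$.

The method was extended to pairs of classes of tails in \cite{R18}, where its optimality is left open. Related tests are given in \cite{KoR}, \cite{KaR21}, \cite{R23}. Tests of tail equivalence based on another transformation of the largest order statistics are proposed in \cite{KaR22}, where consistency against the negation of the hypothesis is stated. For tests based on $R_{k,n}$ such consistency is impossible, see Theorem \ref{Th4}(i) below.

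If $\oF=c\oF_0$ for large $x$, the constant $c$ cancels in $R_{k,n}$. We ask whether the statistic notices every difference between tails that is not asymptotically a constant factor, and how large $k_n$ must be for this.

\begin{definition}
The function $F$ is equivalent to $F_0$ if $\oF(x)/\oF_0(x)$ has a finite positive limit as $x\to\infty$. The class of all other distribution functions is denoted by $\Xi(F_0)$.
\end{definition}

This class contains both classes of \cite{R17}. Its members may be discontinuous, and the ratio of the tails may oscillate or may tend to $0$ or $\infty$ arbitrarily slowly.

Throughout, $k_n=\lfloor\kappa_n\rfloor$, where $\kappa_n\uparrow\infty$ and $\kappa_n/n\downarrow0$. Finitely many initial $n$ are ignored. The Hill plot $\mathbf R_n=(R_{1,n},\ldots,R_{k_n,n})$ carries the same information as the ratios $\oF_0(X_{(i)})/\oF_0(X_{(n-k_n)})$, $i>n-k_n$.

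\begin{definition}
A $k_n$-test is a sequence of events $W_n\in\sigma(\mathbf R_n)$, the rejections of $H_0$. It is valid if $P_{F_0}(W_n\text{ infinitely often})=0$, and it detects $F$ if $P_F(W_n\text{ infinitely often})=1$. It separates $F_0$ from a class if it is valid and detects every member of the class.
\end{definition}

If a separating test is started late enough and stopped at the first rejection, it has arbitrarily small size and power one, in the sense of Robbins \cite{Rob}. The answer to our question depends on the series
\begin{equation}\label{S}
\sum_n\frac1{n\sqrt{k_n\ln k_n}}.
\end{equation}

\begin{theorem}\label{Th1}
If the series \eqref{S} converges, then the test
\begin{equation}\label{test}
W_n=\left\{k_n(R_{k_n,n}-1)^2>\ln k_n+2\ln\ln k_n\right\}
\end{equation}
separates $F_0$ from $\Xi(F_0)$.
\end{theorem}

Neither the series nor the coefficient $2$ can be changed.

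\begin{theorem}\label{Th2}
\begin{enumerate}
\item[\bf (i)] If the series \eqref{S} diverges, then there is a continuous $F_1$ with $\oF_1/\oF_0\uparrow\infty$ which no valid $k_n$-test detects. Moreover, the worst-case power of any $k_n$-test does not exceed its size:
\[
\inf_{F\in\Xi(F_0)}P_F\Big(\bigcup_nW_n\Big)\le P_{F_0}\Big(\bigcup_nW_n\Big).
\]
\item[\bf (ii)] Let $\kappa_n=\ln^2n\,\ln\ln n\,(\ln\ln\ln n)^4$, so that \eqref{S} converges. If the coefficient of $\ln\ln k_n$ in \eqref{test} is replaced by any $\theta\ne2$, the test does not separate $F_0$ from $\Xi(F_0)$.
\end{enumerate}
\end{theorem}

Thus for $\kappa_n=\ln^2n\,(\ln\ln n)^p$ all inequivalent tails can be detected if and only if $p>1$. This is fewer order statistics than \cite{R17} uses for consistency against $\Theta'(F_0)$ alone. For separation from that class the exact condition is $p>-1$.

\begin{theorem}\label{Th3}
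A $k_n$-test separating $F_0$ from $\Theta'(F_0)$ exists if and only if
\[
\limsup_{n\to\infty}\frac{k_n\ln\ln n}{\ln^2n}=\infty.
\]
\end{theorem}

For comparison we describe what can be done at individual sample sizes. Let $\rho_n(F)$ be the total variation distance between the laws of $\mathbf R_n$ under $F$ and under $F_0$.

\begin{theorem}\label{Th4}
\begin{enumerate}
\item[\bf (i)] There is always $F\in\Xi(F_0)$ with $\liminf\rho_n(F)=0$.
\item[\bf (ii)] If $\sum_n1/(n\sqrt{k_n})<\infty$, then $\limsup\rho_n(F)=1$ for all $F\in\Xi(F_0)$. Otherwise $\rho_n(F)\to0$ for some $F\in\Xi(F_0)$.
\end{enumerate}
\end{theorem}

By (i), no valid test rejects for all large $n$ under every $F\in\Xi(F_0)$, which explains our notion of detection. By (ii), for $1<p\le2$ there is an alternative against which every test based on a single $\mathbf R_n$ is asymptotically powerless, and yet \eqref{test} detects it almost surely. The reason is that at a high critical value $z$ a shift of order $1/z$ already multiplies the rejection probability by a constant. The lower bounds concern functions of the current Hill plot. We make no claim about rules that remember earlier plots or use the value $X_{(n-k_n)}$ itself.

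When $\oF_0(x)=x^{-1/\gamma}$ for $x\ge1$ and $X_1\ge1$, the statistic $\gamma R_{k,n}$ is the Hill estimator, and Theorem \ref{Th1} is a converse theorem for it. If with positive probability the estimator eventually stays in the band defined by \eqref{test}, then $\oF(x)\sim cx^{-1/\gamma}$. The closest results of this kind that we know are Mason's theorem \cite{Mas} that consistency forces regular variation, and the Tauberian theorems for the bias in \cite{Seg}. Strong consistency is characterized in \cite{DHM}.

\section{Auxiliary results and proofs.}

\subsection{Auxiliary results.}

Positive constants $c,C$ may change from line to line and do not depend on the sample size. We write $\oP$ for the standard normal tail.

Take $X_i=F^{\leftarrow}(1-e^{-E_i})$ with independent standard exponential $E_i$. Let $\psi$ be the right-continuous version of the nondecreasing function $-\ln\oF_0(F^\leftarrow(1-e^{-t}))$, $t>0$. Almost surely no $E_i$ is a jump point of $\psi$, so $-\ln\oF_0(X_i)=\psi(E_i)$. Put
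\[
t_n=\ln(n/\kappa_n),\qquad T_n=E_{(n-k_n)},\qquad Z_n=\sqrt{k_n}(R_{k_n,n}-1),
\]
\[
m(t)=\E\psi(t+E_1)-\psi(t)=\int_{(t,\infty)}e^{t-s}\,d\psi(s),
\]
and $b(t)=m(t)-1$, $\chi(t)=\psi(t)-t$. Under $H_0$ we have $b=\chi=0$. For $u<v$ and $m(u)<\infty$, the definition and Fubini's theorem give
\begin{equation}\label{m}
m(v)\le e^{v-u}m(u),\qquad \chi(v)-\chi(u)=\int_u^vb(t)\,dt+b(u)-b(v).
\end{equation}

As in the proof of the Kolmogorov--Erd\H{o}s integral test, we group the sample sizes into blocks. For large $j$ set
\[
N=2^j,\quad K=K_j=\kappa_N,\quad L=\ln K,\quad q=\lceil L\rceil,\quad d=q^6,\quad A_j=\bigcup_{N\le n\le2N}W_n,
\]
\[
n_i=N+\lfloor iN/d\rfloor,\qquad \tau_i=\ln(n_i/\sqrt{\kappa_{n_i}})=(\ln n_i+t_{n_i})/2,\qquad 0\le i\le d.
\]
All statements about blocks are for sufficiently large $j$. The series \eqref{S} converges together with $\sum_j(K_j\ln K_j)^{-1/2}$. For $N\le n\le n'\le2N$ we have $K\le\kappa_n\le2K$ and $0\le t_{n'}-t_n\le\ln(n'/n)$. Hence
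\[
t_{n_{i+1}}-t_{n_i}\le2/d,\qquad \tau_{i+1}-\tau_i\ge1/(8d),\qquad \tau_d-\tau_0\le1.
\]
Let $U=(U_0,\ldots,U_{d-1})$ denote a centered Gaussian vector with $\E U_iU_{i'}=e^{-|\tau_i-\tau_{i'}|}$.

\begin{lemma}\label{L1}
{\bf (i)} If $b(t)\to0$ and $\int^\infty|b(t)|\,dt<\infty$, then $F$ is equivalent to $F_0$.

{\bf (ii)} Let $\epsilon_n\downarrow0$, $\epsilon_n\ge k_n^{-1/2}$ and $\liminf P_F(|R_{k_n,n}-1|\le\epsilon_n)>0$. Then $|b(t)|\le C\epsilon_N$ for all $t\ge t_N+K^{-1/4}/2$.
\end{lemma}

\begin{lemma}\label{L2}
For any $k_n$-test and any $F$, the probability that $W_n$ occurs infinitely often is $0$ if $\sum_jP_F(A_j)<\infty$, and is $1$ otherwise.
\end{lemma}

\begin{lemma}\label{L3}
Let $\sqrt q/2\le y\le2\sqrt q$.

{\bf (i)} $P(\max_i|U_i|>y)\le Cye^{-y^2/2}$.

{\bf (ii)} For any set $I$ of indices and any $\beta_i\in[0,C_0y]$, with $c$ depending only on $C_0$,
\[
P(U_i+\beta_i>y\text{ for some }i\in I)\ge cy^2e^{-y^2/2}\,\frac1d\sum_{i\in I}\beta_i.
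\]
\end{lemma}

We also use Zaitsev's coupling, as stated in \cite[(1.1)]{BM}.

\begin{lemma}\label{L4}
Let $S$ be a sum of independent centered vectors in $\mathbb R^d$ with Euclidean norms at most $B$, and let $\delta>0$. On a rich enough space there is a centered Gaussian vector $S'$ with the covariance of $S$ such that $P(|S-S'|>\delta)\le Cd^2\exp(-c\delta/(d^2B))$, where $c,C$ are absolute.
\end{lemma}

The next proposition approximates the statistic simultaneously over a block, with no smoothness of $F$.

\begin{proposition}\label{P1}
On an extension of the probability space there are a vector $U$ as above and an event $G$ with $P(G)\ge1-C/K$ on which the following hold.

{\bf (i)} $|T_n-t_n|\le CL/\sqrt K$ for $N\le n\le2N$, and $T_{n+1}-T_n\le CL^2/K$ for $N\le n<2N$.

{\bf (ii)} If $n_i\le n\le n_{i+1}$ and $|b(t)|\le C_0\sqrt{L/K}$ for all $t\ge T_n$, then, with $C$ depending on $C_0$,
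\[
|Z_n-U_i-\sqrt{k_n}\,b(T_n)|\le C/L.
\]
\end{proposition}

For the lower bounds, take a measurable $a:[0,\infty)\to[0,1/2]$ and define a continuous distribution function $F_a$ by
\[
\oF_a(x)=\oF_0(x)\exp\int_0^{-\ln\oF_0(x)}a(y)\,dy.
\]
Under $F_a$ the variable $-\ln\oF_0(X_1)$ has hazard rate $1-a$. If $\int a=\infty$, then $\oF_a/\oF_0\uparrow\infty$.

\begin{proposition}\label{P2}
{\bf (i)} Let $a\le\alpha$ on $[t_N-2,\infty)$ and $2\le\lambda\le1/(2\alpha)$. Then for all $A\in\sigma(\mathbf R_N,\ldots,\mathbf R_{2N})$, with an absolute constant $C$,
\[
P_{F_a}(A)\le e^{C\lambda K\alpha^2}\left(P_{F_0}(A)+e^{-K}\right)^{1-1/\lambda}.
\]

{\bf (ii)} Let $0<\alpha_j\le K_j^{-1/2}$ be nonincreasing with $\sum\alpha_j=\infty$. Then there is $a$ with $\int a=\infty$ and $a\le\alpha_j$ on $[t_{2^j}-2,\infty)$ for all large $j$.
\end{proposition}

\subsection{Proof of Lemmas \ref{L1}--\ref{L3}.}

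\emph{Lemma \ref{L1}.} (i) By \eqref{m}, $\chi$ has a finite limit. In particular $\psi$ is unbounded, so $\oF>0$ everywhere. For large $x$ and $t=-\ln\oF(x)$ we have $\psi(t-)\le-\ln\oF_0(x)\le\psi(t)$. Thus $\ln(\oF(x)/\oF_0(x))$ lies between $\chi(t-)$ and $\chi(t)$, and converges.

(ii) By R\'enyi's representation, $T_n$ has mean $t_n+O(1/k_n)$ and variance at most $1/k_n$. Given $T_n=s$, the statistic $R_{k_n,n}$ is distributed as the mean of $\psi(s+E_i)-\psi(s)$, $i\le k_n$. So for large $n$ there are numbers $s_n=t_n+O(k_n^{-1/2})$ with
\begin{equation}\label{sn}
P\Big(\Big|\frac1{k_n}\sum_{i\le k_n}\big(\psi(s_n+E_i)-\psi(s_n)\big)-1\Big|\le\epsilon_n\Big)\ge c.
\end{equation}
With probability tending to one, at least a tenth of these $E_i$ exceed $2$. The summands are nonnegative, so \eqref{sn} forces $\psi(s_n+2)-\psi(s_n)\le20$. Since $s_n\to\infty$ and $|s_{n+1}-s_n|\le Ck_n^{-1/2}$, we get $\psi(t+1)-\psi(t)\le20$ for all large $t$.

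The summands in \eqref{sn} therefore have bounded variance, and Chebyshev's inequality gives $|b(s_n)|\le C\epsilon_n$. For $t\ge s_N$ choose $n\ge N$ with $s_n\le t<s_{n+1}$. By \eqref{m},
\[
e^{t-s_{n+1}}m(s_{n+1})\le m(t)\le e^{t-s_n}m(s_n),
\]
so $|b(t)|\le C\epsilon_n\le C\epsilon_N$. Finally, $s_N\le t_N+K^{-1/4}/2$.

\medskip
\emph{Lemma \ref{L2}.} Only the divergent case needs proof. We use a projection argument of the kind behind the maximal correlation inequality of \cite{DKS}. Let $i<j$ and $p_j=P(A_j)$. Split $X_1,\ldots,X_{2^j}$ into $2^{j-i-1}$ consecutive groups of size $2^{i+1}$. The conditional expectations of $1_{A_j}-p_j$ given the separate groups are its projections onto mutually orthogonal subspaces of centered variables. They have equal variances, because $A_j$ is invariant under permutations of $X_1,\ldots,X_{2^j}$. By Bessel's inequality each variance is at most $2^{i+1-j}p_j$. As $A_i$ depends only on the first group,
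\[
\mathrm{Cov}(1_{A_i},1_{A_j})\le2^{(i+1-j)/2}\sqrt{p_ip_j}.
\]
Hence $S_J=\sum_{j\le J}1_{A_j}$ satisfies $\mathrm{Var}\,S_J\le C\,\E S_J$. If $\E S_J\to\infty$, then $S_J\to\infty$ in probability, and by monotonicity almost surely.

\medskip
\emph{Lemma \ref{L3}.} (i) The maximum over $[0,1]$ of the centered stationary Gaussian process with covariance $e^{-|\tau|}$ exceeds $y$ with probability asymptotic to $ye^{-y^2/2}/\sqrt{2\pi}$, see \cite[Theorem 12.2.9]{LLR}.

(ii) Split $\{0,\ldots,d-1\}$ into $q$ consecutive groups of size $q^5$. In each group meeting $I$, select an index of $I$ with the largest $\beta_i$. Keeping only the even or only the odd groups, we obtain $i_1<i_2<\ldots$ such that
\[
\sum_l\beta_{i_l}\ge\frac q{2d}\sum_{i\in I}\beta_i,\qquad \varrho_{ll'}:=\E U_{i_l}U_{i_{l'}}\le1-\frac{|l-l'|}{16q}.
\]
Put $x_l=y-\min(\beta_{i_l},1)$ and $D_l=\{U_{i_l}>x_l\}$. Then
\[
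P(D_l)\ge cy^{-1}e^{-y^2/2}e^{y\min(\beta_{i_l},1)}\ge ce^{-y^2/2}\beta_{i_l}.
\]
Let $\bar x=(x_l+x_{l'})/2$ and $\varrho=\varrho_{ll'}$. We have $\bar x^2\ge(x_l^2+x_{l'}^2)/2-1/4$ and $1/(1+\varrho)\ge1/2+(1-\varrho)/4$. Therefore
\[
P(D_l\cap D_{l'})\le P(U_{i_l}+U_{i_{l'}}>2\bar x)\le\frac Cye^{-\bar x^2/(1+\varrho)}\le Ce^{-c|l-l'|}\sqrt{P(D_l)P(D_{l'})}.
\]
So $S=\sum_l1_{D_l}$ has $\E S^2\le C\,\E S$, and $P(S>0)\ge(\E S)^2/\E S^2\ge c\,\E S$. Since $q\asymp y^2$, this is the assertion. $\blacksquare$

\subsection{Proof of Proposition \ref{P1}.}

\emph{The counting process.} Let $\nu_n(s)=\#\{l\le n:E_l>s\}$ and $\Delta_n(s)=\nu_n(s)-ne^{-s}$. Outside an event of probability $C/K$,
\begin{equation}\label{max}
\max_{l\le2N}E_l\le t_N+3L,
\end{equation}
and for all $0\le n,n'\le2N$ and $s,s'\ge t_N-1$,
\begin{equation}\label{osc}
|\Delta_n(s)-\Delta_{n'}(s')|\le CL(1+\sqrt{Kh}),\qquad h=\frac{|n-n'|}N+e^{t_N}|e^{-s}-e^{-s'}|.
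\end{equation}
Indeed, \eqref{max} fails with probability at most $2K^{-2}$. The difference in \eqref{osc} is a sum of independent centered variables bounded by $1$, with total variance at most $3Kh$. Bernstein's inequality gives \eqref{osc} for one pair of points with failure probability at most $K^{-5}$. Apply it to all pairs from a grid of $O(K^2)$ points with mesh $O(1/K)$ in the coordinates $n/N$ and $e^{t_N-s}$. Within a cell of the grid, $ne^{-s}$ changes by $O(1)$, so the monotonicity of $\nu_n(s)$ in both arguments extends the bound to all points.

Note that $h\le|n-n'|/N+e|s-s'|$. Also, taking $n'=0$ gives $|\Delta_n(s)|\le CL\sqrt K$.

\emph{Proof of (i).} Applying the last bound at $s=t_n\pm C'L/\sqrt K$ with large $C'$ yields the first assertion. Suppose that $\delta=T_{n+1}-T_n>0$. Since $\nu_n(T_n)=k_n\le k_{n+1}=\nu_{n+1}(T_{n+1})$,
\[
cK\delta-1\le\Delta_{n+1}(T_{n+1})-\Delta_n(T_n)\le CL(1+\sqrt{K\delta}).
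\]
Hence $K\delta\le CL^2$.

\emph{Proof of (ii) under $H_0$.} Write $Z_n^0$ for $Z_n$ computed with $\psi(t)=t$. Then $\sqrt{k_n}Z_n^0=M_n(T_n)$, where
\[
M_n(t)=\sum_{l\le n}(E_l-t-1)1\{E_l>t\}=\int_0^\infty\Delta_n(t+x)\,dx-\Delta_n(t).
\]
For $t\ge t_N-1$ the range $x>3L+1$ contributes $O(K^{-2})$, by \eqref{max}. For $n_i\le n\le n_{i+1}$ we have $(n-n_i)/N+|T_n-t_{n_i}|\le C/d$. So \eqref{osc} gives
\[
|M_n(T_n)-M_{n_i}(t_{n_i})|\le CL^2\sqrt{K/d}\le C\sqrt K/L.
\]
Put $V_i=M_{n_i}(t_{n_i})/\sqrt{\kappa_{n_i}}$, $0\le i<d$. As $|V_i|\le CL^2$ and $\kappa_{n_i}/k_n=1+O(1/d)$, we obtain $|Z_n^0-V_i|\le C/L$.

The variables $M_n(t)$ are centered, and $\E M_n(t)M_{n'}(t')=ne^{-t'}$ for $n\le n'$, $t\le t'$. Hence $V=(V_i)$ has exactly the covariance of $U$. It is a sum of independent vectors, one for each $E_l$. Multiply the $l$th vector by $1\{E_l\le t_N+3L\}$, center it, and call the new sum $V'$. Its summands have norm at most $CL\sqrt{d/K}$, and $\E|V-V'|^2\le CdL^2K^{-3}$.

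Lemma \ref{L4} provides a Gaussian $U'$ with $P(|V'-U'|>1/L)\le1/K$. Extend the space so that $(U,U')$ is Gaussian with the covariance of $(V,V')$. Chebyshev's inequality for $V-V'$ and $U-U'$ then gives $P(|V-U|>3/L)\le C/K$. Let $G$ be the event that \eqref{max}, \eqref{osc} and $|V-U|\le3/L$ hold. On $G$ we have $|Z_n^0-U_i|\le C/L$.

\emph{Proof of (ii) in general.} We have
\[
\sqrt{k_n}\big(Z_n-Z_n^0-\sqrt{k_n}\,b(T_n)\big)=\int_{(T_n,\infty)}D(s)\,d\chi(s),
\]
where
\[
D(s)=\nu_n(s)-k_ne^{T_n-s}=\Delta_n(s)-e^{T_n-s}\Delta_n(T_n).
\]
By \eqref{max}, the range $s>T_n+4q$ contributes at most $k_ne^{-4q}(m(T_n+4q)+1)\le C$ in absolute value. Split $(T_n,T_n+4q]$ into $4qd$ intervals of length $1/d$. On each of them the increment of $\chi$ is $O(\sqrt{L/K})$, by \eqref{m}. Since $\chi(s)+s$ is nondecreasing, the variation of $\chi$ there is at most this increment plus $2/d$, which is $O(1/d)$. Further, $|D|\le CL\sqrt K$, and by \eqref{osc} the oscillation of $D$ on each interval is at most $CL\sqrt{K/d}$. Replacing $D$ by a constant on each interval, we bound the integral by
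\[
C+Cqd\Big(L\sqrt K\sqrt{L/K}+\frac Ld\sqrt{K/d}\Big)\le C\sqrt K/L.\qquad\blacksquare
\]

\subsection{Proof of Proposition \ref{P2}.}

(i) We change the measure above a threshold, as is usual in lower bounds for the tail index, cf. \cite{HW}. For $F=F_a$ the function $\psi$ is the inverse of $y\mapsto y-\int_0^ya$. Put $w=t_N-2$ and $v=\psi(w)\ge w$. Let $\tilde\psi=\psi$ on $(0,w]$ and $\tilde\psi(t)=v+t-w$ for $t>w$. Let $Q$ be the law of the sequence $(\tilde\psi(E_l))$, and regard $A$ as an event for the sequence $(-\ln\oF_0(X_l))$.

The binomial variable $\nu_N(w)$ has mean $e^2K$, so by Chernoff's bound it exceeds $2K$ with probability at least $1-e^{-K}$. In that case $T_n>w$ throughout the block, and the Hill plots of $(\tilde\psi(E_l))$ and of $(E_l)$ coincide. Thus $Q(A)\le P_{F_0}(A)+e^{-K}$.

The log-likelihood ratio of $\psi(E_1)$ with respect to $\tilde\psi(E_1)$ is
\[
\ell(y)=1\{y>v\}\Big(\ln(1-a(y))+\int_v^ya\Big),\qquad|\ell(y)|\le\alpha(2+y-v)1\{y>v\}.
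\]
We have $e^{\lambda\ell}\le1+\lambda(e^\ell-1)+\lambda^2\ell^2e^{\lambda|\ell|}$ and $\E_Qe^\ell=1$. Hence
\[
\E_Qe^{\lambda\ell}\le1+\lambda^2\alpha^2e^{-w}\int_0^\infty(2+x)^2e^{1-x/2}\,dx\le1+C\lambda^2\alpha^2K/N.
\]
So the likelihood ratio of $2N$ observations has $L^\lambda(Q)$-norm at most $e^{C\lambda K\alpha^2}$, and H\"older's inequality gives the assertion.

(ii) For $j\ge j_0$, with $j_0$ large, put $a=\alpha_j$ on $[t_{2^j}-2,t_{2^{j+1}}-2)$, and put $a=0$ elsewhere. Then
\[
\int a=\sum_{j\ge j_0}\alpha_j\big(\ln2-\ln(K_{j+1}/K_j)\big)=\infty,
\]
because the terms $\alpha_j\ln(K_{j+1}/K_j)\le\sqrt2\int_{K_j}^{K_{j+1}}x^{-3/2}dx$ have a finite sum. $\blacksquare$

\subsection{Proof of Theorem \ref{Th1}.}

Write $W_n=\{|Z_n|>z_n\}$ and $z=\sqrt{L+2\ln L}$. In the $j$th block $z_n=z+O(L^{-1/2})$, and every $y=z+O(L^{-1/2})$ satisfies
\begin{equation}\label{y}
ye^{-y^2/2}\asymp(KL)^{-1/2},\qquad y^2e^{-y^2/2}\asymp K^{-1/2}.
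\end{equation}
Under $H_0$, Proposition \ref{P1}(ii) and Lemma \ref{L3}(i) give $P_{F_0}(A_j)\le C(KL)^{-1/2}$. These bounds are summable, so the test is valid.

Now let $F$ be any distribution function that is not detected. We must show that it is equivalent to $F_0$. By Lemma \ref{L2}, $\sum_jP_F(A_j)<\infty$. So Lemma \ref{L1}(ii) applies with $\epsilon_n=z_n/\sqrt{k_n}$. With $r=K^{-1/4}$ it gives
\begin{equation}\label{apr}
|b(t)|\le C\sqrt{L/K},\qquad t\ge t_N+r/2.
\end{equation}
In particular $b(t)\to0$. The bound \eqref{apr} need not be summable over the blocks. We improve it on average, using the fact that $T_n$ passes very close to every level.

Let $J_i=[t_{n_i}+r,\,t_{n_{i+1}}-r]$, $0\le i<d$. These intervals have length at most $2/d$. In each nonempty $J_i$ choose a nonrandom point $s_i$ with
\[
|b(s_i)|\ge\frac d2\int_{J_i}|b|,
\]
and put $\beta_i=\sqrt K\,|b(s_i)|/2$. By \eqref{apr}, $\beta_i\le C\sqrt L$.

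On $G$, Proposition \ref{P1}(i) gives $T_{n_i}<s_i<T_{n_{i+1}}$. Hence $T_n\le s_i<T_{n+1}$ for some $n\in[n_i,n_{i+1})$. Both $T_n$ and $T_{n+1}$ are within $CL^2/K$ of $s_i$, so they exceed $t_N+r/2$, and by \eqref{m}
\[
b(T_n)\ge b(s_i)-CL^2/K,\qquad b(T_{n+1})\le b(s_i)+CL^2/K.
\]
Proposition \ref{P1}(ii) now yields
\begin{align*}
Z_n&\ge U_i+\beta_i-C/L&&\text{if }b(s_i)\ge0,\\
-Z_{n+1}&\ge-U_i+\beta_i-C/L&&\text{if }b(s_i)<0.
\end{align*}
Take $y=z+C'L^{-1/2}$ with $C'$ large. On $G$, the event $A_j$ occurs as soon as $U_i+\beta_i>y$ for an index of the first kind, or $-U_i+\beta_i>y$ for an index of the second kind. Apply Lemma \ref{L3}(ii) to the kind with the larger sum of $\beta_i$. By \eqref{y},
\[
P_F(A_j)+\frac CK\ge\frac c{d\sqrt K}\sum_i\beta_i\ge c\sum_i\int_{J_i}|b|.
\]

Put $u_j=t_{2^j}+K_j^{-1/4}$. The interval $[u_j,u_{j+1}]$, which may be empty, lies in $[t_N+r,t_{2N}+r]$. Its part outside $\bigcup_iJ_i$ has measure at most $(2d+1)r$. By \eqref{apr}, this part contributes at most $CL^7K^{-3/4}$ to the integral of $|b|$. Therefore
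\[
\int_{[u_j,u_{j+1}]}|b|\le CP_F(A_j)+\frac C{\sqrt{K_j\ln K_j}}.
\]
The right side is summable. Since $u_j\to\infty$, these intervals cover a half-line. So $\int^\infty|b|<\infty$, and Lemma \ref{L1}(i) completes the proof. $\blacksquare$

\subsection{Proof of Theorem \ref{Th2}.}

(i) Replace $\kappa_n$ by $\max(\kappa_n,\log_2n)$. This only enlarges the family of tests, and now $K_j\ge j$. Put $\alpha_j=(K_j\ln j)^{-1/2}$. We claim that $\sum\alpha_j=\infty$. Otherwise $j\alpha_j\to0$ by monotonicity, so $K_j>j$ for large $j$. Then these $K_j$ were not changed by the replacement, and $(K_j\ln K_j)^{-1/2}\le\alpha_j$ contradicts the divergence of \eqref{S}.

Take $a$ from Proposition \ref{P2}(ii) and apply Proposition \ref{P2}(i) with $\lambda=\ln j$. Here $\lambda\alpha_j\to0$ and $\lambda K_j\alpha_j^2=1$. Also $x^{1-1/\ln j}\le e^2\max(x,j^{-2})$ for $x\ge0$. Hence
\begin{equation}\label{dom}
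P_{F_a}(A_j)\le C\left(P_{F_0}(A_j)+j^{-2}\right).
\end{equation}
For a valid test the right side is summable by Lemma \ref{L2}, so $F_1=F_a$ is not detected.

For the second assertion we may assume $P_{F_0}(\bigcup W_n)<1$. Then $\sum P_{F_0}(A_j)<\infty$ by Lemma \ref{L2}. The functions $F_{\sigma a}$, $0<\sigma\le1$, belong to $\Xi(F_0)$ and satisfy \eqref{dom} uniformly in $\sigma$. As $\sigma\to0$, the law of $(-\ln\oF_0(X_l))_{l\le2^J}$ converges in total variation to its law under $H_0$, by Scheff\'e's lemma. Thus
\[
\limsup_{\sigma\to0}P_{F_{\sigma a}}\Big(\bigcup W_n\Big)\le P_{F_0}\Big(\bigcup W_n\Big)+C\sum_{j\ge J}\left(P_{F_0}(A_j)+j^{-2}\right),
\]
and we let $J\to\infty$.

(ii) Here $K_j\asymp j^2\ln j\,(\ln\ln j)^4$. Use Proposition \ref{P1}(ii) and both parts of Lemma \ref{L3}, the second with all $\beta_i=1/y$. For the test with coefficient $\theta$ they give
\[
P_{F_0}(A_j)\asymp K^{-1/2}L^{(1-\theta)/2}\asymp\frac1{j(\ln j)^{\theta/2}(\ln\ln j)^2}.
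\]
If $\theta<2$, the test is not valid, by Lemma \ref{L2}. If $\theta>2$, apply both parts of Proposition \ref{P2} with
\[
\alpha_j=\frac\eta{j\ln j\,\ln\ln j},\qquad\lambda=\frac{\ln j}{\eta\ln\ln j},\qquad\eta>0.
\]
Then $\lambda K_j\alpha_j^2\le C\eta\ln\ln j$ and $P_{F_0}(A_j)^{-1/\lambda}\le(\ln j)^{2\eta}$. So $P_{F_a}(A_j)\le C(\ln j)^{C\eta}P_{F_0}(A_j)$ for large $j$, with $C$ independent of $\eta$. For small $\eta$ this is summable, and $F_a\in\Xi(F_0)$ is not detected. $\blacksquare$

\subsection{Proof of Theorem \ref{Th3}.}

Suppose that the upper limit is finite. We may enlarge $\kappa_n$ to $C\ln^2n/\ln\ln n$. Let $a(y)=y^{-1}1\{y\ge2\}$. Then $\oF_a=\frac12\oF_0\,(-\ln\oF_0)$ for large $x$, so $F_a\in\Theta'(F_0)$. On $[t_{2^j}-2,\infty)$ we have $a\le C/j\le C(K_j\ln j)^{-1/2}$. Proposition \ref{P2}(i) with $\lambda=\ln j$ again gives \eqref{dom}, so no valid test detects $F_a$.

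Suppose now that the upper limit is infinite. Since $k_n$ is nondecreasing, there are large integers $j_i$ such that
\[
j_{i+1}\ge2j_i,\qquad\ln j_i\ge i^2,\qquad l_i:=\lceil i^2j_i^2/\ln j_i\rceil\le k_{2^{j_i}}.
\]
Note that $l_i\le j_i^2$. Define $x_i$ by $\oP(x_i)=1/(i^2j_i)$, so that $x_i\sim\sqrt{2\ln j_i}$. Put
\[
W_n=\{\sqrt{l_i}\,|R_{l_i,n}-1|>x_i\}\quad\text{for }n=2^j,\ j_i\le j<2j_i,
\]
and $W_n=\emptyset$ for all other $n$.

Let $R^0$ be $R_{l_i,n}$ computed with $\psi(t)=t$. It is distributed as the mean of $l_i$ independent standard exponential variables. Since $x_i=o(l_i^{1/6})$, Cram\'er's theorem \cite[Chapter VIII]{Pet} gives $P(\pm\sqrt{l_i}(R^0-1)>x)\sim\oP(x)$ uniformly in $0\le x\le x_i$. Hence $\sum_nP_{F_0}(W_n)\le C\sum_ii^{-2}$, and the test is valid.

Let $F\in\Theta'(F_0)$. For $x'>x>x_0$ put $t=-\ln\oF(x)$, $y=-\ln\oF_0(x)$, and define $t',y'$ likewise. If the first function in \eqref{C} is nondecreasing, then, using $t'\ge\delta y'$,
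\[
y'-y\ge t'-t+\varepsilon(y'-y)/y'\ge(t'-t)(1+\varepsilon\delta/t').
\]
If the second is nondecreasing, then
\[
y'-y\le t'-t-\varepsilon\ln(t'/t)\le(t'-t)(1-\varepsilon/t').
\]
Outside an event of probability $C/n$ we have $X_{(n-l_i)}>x_0$ and $E_{(n)}\le2\ln n\le3j_i$. Then, for some fixed $c_0\in(0,1)$, we get $R_{l_i,n}\ge(1+c_0/j_i)R^0$ in the first case and $R_{l_i,n}\le(1-c_0/j_i)R^0$ in the second.

Put $\beta=c_0\sqrt{l_i}/(2j_i)\le1$. For large $i$ and outside the exceptional event, $W_n$ occurs whenever $\pm\sqrt{l_i}(R^0-1)>x_i-\beta$, with the plus sign in the first case and the minus sign in the second. Since $x_i\beta\ge ci$,
\[
P_F(W_n)+C/n\ge c\,\oP(x_i-\beta)\ge\frac{ce^{ci}}{i^2j_i}.
\]
Summing over $j_i\le j<2j_i$ and then over $i$ gives $\sum_jP_F(A_j)=\infty$. By Lemma \ref{L2}, $F$ is detected. $\blacksquare$

\subsection{Proof of Theorem \ref{Th4}.}

(i) Let $a=1/2$ on $\bigcup_i[y_i,y_i+1]$ and $a=0$ elsewhere, with $y_1=0$ and the other $y_i$ chosen inductively. Given $y_i$, take $N_i\ge i$ with $P(T_{N_i}\le y_i+1)<1/i$. Then take $y_{i+1}>y_i+i+1$ with $P(\max_{l\le N_i}E_l\ge y_{i+1}-i)<1/i$. For $F_a\in\Xi(F_0)$ we have $\psi(t)=t+i/2$ on $[y_i+1,y_{i+1}-i]$. Hence $\rho_{N_i}(F_a)\le2/i$.

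(ii) The series converges together with $\sum_jK_j^{-1/2}$. Suppose that it converges and that $\limsup\rho_n(F)<1$. As $Z_n$ is tight under $H_0$, we have $\liminf P_F(|Z_n|\le z)>0$ for some fixed $z\ge1$. By Lemma \ref{L1}(ii), $|b|\le CK_j^{-1/2}$ on the interval $[u_j,u_{j+1}]$ from the proof of Theorem \ref{Th1}, whose length is at most $\ln2$. By Lemma \ref{L1}(i), $F$ is equivalent to $F_0$.

If the series diverges, put $\alpha_j=K_j^{-1/2}/\sum_{i\le j}K_i^{-1/2}$. Then $K_j\alpha_j^2\to0$, while $\sum\alpha_j=\infty$ by the Abel--Dini theorem. Proposition \ref{P2} gives $F_a\in\Xi(F_0)$ such that, for each fixed $\lambda\ge2$,
\[
\limsup_{n\to\infty}\rho_n(F_a)\le\sup_{0\le x\le1}\left(x^{1-1/\lambda}-x\right).
\]
The right side tends to zero as $\lambda\to\infty$. $\blacksquare$

\end{document}
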